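\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[section]{algorithm}
\usepackage{algorithmic}

\newcommand{\real}{\mathbb{R}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\unif}{\textsf{Unif}}
\newcommand{\linext}{\mathcal{L}}
\newcommand{\OP}{\mathcal{O}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Using guarded annealing to count linear extensions\\ in nearly quadratic time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\#(\linext)$ be the number of linear extensions of a poset on $n$
elements. Banks, Garrabrant, Huber and Perizzolo approximated this number with
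$O(n^3(\ln n)(\ln\#(\linext))^2\epsilon^{-2}\ln\delta^{-1})$ random bits and
comparisons. Up to logarithms their bound is of order $n^5$ in the worst case,
and Wang recently lowered this to $n^4$. We show that for every poset,
$\#(\linext)$ can be estimated to a factor $1+\epsilon$, with failure
probability at most $\delta$, in time
\[
O\big(n^2\epsilon^{-2}(\ln(n/\epsilon))^{O(1)}\ln\delta^{-1}\big).
\]
The exponent of $n$ is optimal, since $\Omega(n^2)$ comparisons are necessary.
The algorithm anneals through weighted versions of the order polytope. It
chooses the weights so that sampling becomes cheaper at the same rate as more
samples become necessary.
\end{abstract}

\section{Introduction}

Let $\preceq$ be a partial order on $[n]=\{1,\ldots,n\}$, where $n\ge2$. Write
$s\prec u$ if $s\preceq u$ and $s\ne u$. In this case $u$ is a \emph{successor}
of $s$ and $s$ is a \emph{predecessor} of $u$, whether or not other elements
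lie between them.

\begin{definition}
A \emph{linear extension} is a listing of $[n]$ in which each element appears
before all of its successors. The set of linear extensions is $\linext$.
\end{definition}

For instance, the relations $1\prec3$, $2\prec3$, $2\prec4$ admit the five
extensions $1234$, $1243$, $2134$, $2143$ and $2413$. The number $\#(\linext)$
measures how much is left undecided by an incomplete set of comparisons, which
is why it appears in sorting, ranking and planning. Computing it is
\#P-complete~\cite{BW}, so we ask for a randomized approximation. The order is
accessed through comparisons that take constant time. After $O(n^2)$ work we
may assume that it is stored in a table and that $s\prec u$ implies $s<u$.

\paragraph{Previous results}
The first polynomial approximation scheme came from volume
estimation~\cite{DFK}. Chains based on adjacent transpositions~\cite{KK,BD}
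then led to an exact sampler with $O(n^3\ln n)$ expected steps~\cite{Huber06}.
Banks et al.~\cite{BGHP} extended that sampler to a weighted family, and used
the Tootsie Pop Algorithm to obtain the counting bound
$O(n^3(\ln n)(\ln\#(\linext))^2\epsilon^{-2}\ln\delta^{-1})$. Here
$\ln\#(\linext)$ can be of order $n\ln n$. Talvitie and Koivisto~\cite{TK}
gave much faster practical schemes by dropping the requirement of a polynomial
worst-case bound. The general volume algorithm of~\cite{CV} uses a cubic number
of membership tests once the body has been rounded.

The closest work is that of Wang~\cite{Wang}, who proved that the
random-to-random shuffle of~\cite{AST} mixes in $O(n\ln n)$ steps. We use one
consequence of this~\cite[Corollary 1.3]{Wang}: \emph{given constant-time
comparisons and one linear extension, an extension within total variation
distance $\gamma$ of uniform can be generated in $O(n^2\ln(n/\gamma))$
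operations.} Wang deduces the counting bound
$O(n^4\epsilon^{-2}(\ln n)^2\ln(n/\epsilon)\ln\delta^{-1})$
\cite[Corollary B.1]{Wang}, the best worst-case bound that we know of in the
literature. Annealing methods~\cite{SVV,Huber15} use a number of samples
roughly proportional to $\ln\#(\linext)$. Even if a quadratic sampler were
available at every temperature, they would therefore give only a cubic bound.

This paper gives an algorithm with running time
$O(n^2\epsilon^{-2}(\ln(n/\epsilon))^{O(1)}\ln\delta^{-1})$
(Theorem~\ref{THM:main} of Section~\ref{SEC:analysis}), and the power of $n$
cannot be improved (Theorem~\ref{THM:lower}). The algorithm works in stages
indexed by a parameter $K$ that falls from about $n$ to $1$. Up to logarithms
and the dependence on $\epsilon$, a stage needs $n/K$ samples, each sample
needs $n$ steps of a Markov chain, and the weights built in the preceding stage
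allow a step to be taken in time $K$. The power of the logarithm is large and
has not been optimized, so no practical advantage is claimed.

\paragraph{Organization}
Section~\ref{SEC:anneal} describes the annealing estimator.
Section~\ref{SEC:simple} introduces guards, our main device, on an example, and
Section~\ref{SEC:guards} defines them in general. Section~\ref{SEC:sampling}
gives the Markov chain and bounds its spectral gap. Section~\ref{SEC:algorithm}
assembles the algorithm, and Section~\ref{SEC:analysis} proves the bounds on
its error and running time.

Throughout, $0<\epsilon\le1$ and
\[
\ell=\lceil\log_2(n/\epsilon)\rceil,\qquad \gamma=2^{-10\ell}.
\]
By shrinking $\epsilon$ by a constant factor, we assume that $\ell$ exceeds a
large absolute constant. The letter $C$ denotes absolute constants, and $\tO$
hides fixed powers of $\ell$. A quantity is \emph{negligible} if it is
$\tO(n^3\gamma)$, which is far smaller than $\epsilon/n$.

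\section{The annealing estimator}
\label{SEC:anneal}

We use thermodynamic integration (see~\cite{GM}) with one sample at each of
many closely spaced temperatures. Its variance telescopes for the same reason
as in~\cite{SVV,Huber15}. The input consists of the following.
\begin{enumerate}[(a)]
\item A probability measure $\pi_0$ and a function $0\le H\le2^\kappa$, where
$\kappa$ is a positive integer. Let $\pi_\beta\propto e^{-\beta H}\pi_0$. The
goal is to estimate $\alpha=-\ln\int e^{-H}\,d\pi_0$.
\item A number $\bar q\ge\max\{1,\alpha\}$ and an accuracy $\sigma\in(0,1)$.
\item For each $\beta\in[0,1]$, a lazy Markov kernel $P_\beta$ that is
reversible for $\pi_\beta$ and has spectral gap at least $1/\Gamma$.
\end{enumerate}

Put $M=\lceil5(\kappa+1)\bar q/\sigma^2\rceil$ and
$T=\lceil C\Gamma(\kappa+\ln M)\rceil$. Cut $[0,1]$ into the $\kappa+1$
\emph{blocks} $[0,2^{-\kappa}],[2^{-\kappa},2^{1-\kappa}],\ldots,[1/2,1]$, and
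cut each block into $M$ equal parts. Call the resulting points
$0=\beta_0<\beta_1<\cdots<\beta_{(\kappa+1)M}=1$.

\begin{algorithm}[ht]
\caption{\quad\texttt{Anneal}$(X)$}
\begin{algorithmic}[1]
\STATE $S\leftarrow0$
\FOR{$j$ from $1$ to $(\kappa+1)M$}
\STATE apply $T$ steps of $P_{\beta_j}$ to $X$, then set
$S\leftarrow S+(\beta_j-\beta_{j-1})H(X)$
\ENDFOR
\STATE return $(X,S)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{LEM:anneal}
If the input has law $\pi_0$, then $\mean(S-\alpha)^2\le\sigma^2$, and the
output point is within total variation distance $2^{-\kappa}$ of $\pi_1$.
Before each application of a kernel $P_\beta$, the law of $X$ is at most
$e\pi_\beta$ plus a measure of mass $2^{-\kappa}$.
\end{lemma}

The proof is in Section~\ref{SEC:analysis}. Note that the number of steps is
nearly linear in $\bar q$.

\section{Guards: simple example}
\label{SEC:simple}

The \emph{order polytope} is
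\[
\OP=\{x\in[0,1]^n: x_s\le x_u\text{ whenever }s\prec u\}.
\]
It consists of one simplex for each linear extension, so
$\#(\linext)=n!\vol(\OP)$~\cite{Stanley}. A uniform point of $\OP$ is obtained
by sorting $n$ independent uniform numbers and handing them out in the order of
a uniform linear extension.

Suppose that $n$ is even and each of the first $n/2$ elements precedes each of
the others. To increase $x_s$ for a lower element $s$, we need the position of
its lowest successor, and there are $n/2$ candidates. The number of successors
below a level $\tau$ is $(B-n/2)^+$, where $B$ is binomial with parameters $n$
and $\tau$. At $\tau=1/2+\sqrt{(\ln n)/n}$ this count has mean
$O(\sqrt{n\ln n})$, and it vanishes with probability at most $n^{-2}$. So the
constraint $x_s\le\tau$ removes almost no volume. Once it is imposed, $s$ needs
to keep track only of the few successors that lie below $\tau$.

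In general, a level can be lowered at almost no cost until the mean number of
successors below it is comparable to the standard deviation of that number. A
guard is a smoothed count of this kind. Adding the guards to the energy reduces
their variances, which lets the levels be lowered further.

\section{Guards: linear extensions}
\label{SEC:guards}

\begin{definition}
A \emph{potential} is a function $V(x)=\sum_v\phi_v(x_v)$, where the $\phi_v$
are nonnegative, convex, continuously differentiable and piecewise quadratic,
and $\phi_s'\ge\phi_u'$ whenever $s\prec u$. A \emph{model} consists of a
potential and \emph{walls} $0\le a_v<b_v\le1$ that are \emph{monotone}:
$a_s\le a_u$ and $b_s\le b_u$ whenever $s\prec u$.
\end{definition}

For a model, set
\[
Q=\OP\cap\prod_v[a_v,b_v],\qquad Z=\int_Qe^{-V}dx,\qquad
q=\ln\frac{\vol(\OP)}{Z},
\]
and let $\pi$ be the law with density $\rho=e^{-V}/Z$ on $Q$. We call $q$ the
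\emph{deficit}. The \emph{overlap} of a pair $s\prec u$ is $b_s-a_u$.
Arbitrary walls can be made monotone without changing $Q$, by replacing $a_v$
with $\max_{s\preceq v}a_s$ and $b_v$ with $\min_{u\succeq v}b_u$.

Since $\mean_\pi e^V\le e^q$ and $\pi\le e^q\,\unif(\OP)$, Jensen's inequality
gives, for bounded $f$,
\begin{equation}
\label{EQN:jensen}
\mean_\pi V\le q,\qquad \mean_\pi f\le q+\ln\mean_{\unif(\OP)}e^f .
\end{equation}

Models will be changed in two ways. A \emph{tilt} adds a potential $H$ to $V$.
It raises the deficit by $-\ln\mean_\pi e^{-H}\le\mean_\pi H$. A \emph{trim}
moves walls inward so as to remove a set of negligible $\pi$-measure. It raises
the deficit by a negligible amount. Part (b) of the next lemma shows that these
two operations can also impose walls that remove a great deal of mass.

\begin{lemma}
\label{LEM:walls}
Consider a model with $V=O(\ell n^2)$ on $Q$ and walls in $\eta\mathbb Z$,
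where $2^{-O(\ell^2)}\le\eta\le\gamma^2$. Put $\eta'=\gamma^2\eta$.
\begin{enumerate}[(a)]
\item The deficit is $\tO(n^2)$. Except with negligible probability, a point
$y\sim\pi$ has $y_u-y_s>\eta'$ for all $s\prec u$.
\item Let $a_v\le a_v'<b_v'\le b_v$ be monotone walls in $\eta'\mathbb Z$. Then
$H(x)=(\eta')^{-3}\sum_v\dist(x_v,[a_v',b_v'])^2$ is a potential that vanishes
between the new walls. After a tilt by $H$, moving to the new walls is a trim.
\end{enumerate}
\end{lemma}

\begin{proof}
In any model, convexity and $V\ge0$ give
$V((1-\gamma)x+\gamma z)\le V(x)+\gamma V(z)$. Hence for $z\in Q$ and
measurable $E\subseteq Q$,
\begin{equation}
\label{EQN:shrink}
\pi((1-\gamma)E+\gamma z)\ge(1-\gamma)^ne^{-\gamma V(z)}\pi(E).
\end{equation}
By monotonicity of the walls, the point $z_v=a_v+(b_v-a_v)v/(n+1)$ satisfies
every inequality defining $Q$ with slack at least $\eta/(n+1)$. So $Q$ contains
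a cube of that side, which bounds the deficit. Taking $E=Q$
in~\eqref{EQN:shrink} proves the rest of (a).

In (b), the derivative of the $v$th term of $H$ is a positive multiple of
$(x_v-b_v')^+-(a_v'-x_v)^+$, so $H$ is a potential. The deficit after the tilt
is at most the deficit with the new walls, which is $\tO(n^2)$ by (a). Let $E$
be the set where $\dist(x_v,[a_v',b_v'])\le\gamma\eta'/(n+1)$ for all $v$.
By~\eqref{EQN:jensen}, Markov's inequality and $\eta'\le\gamma^4$, its
complement has negligible measure in the tilted model. Now
apply~\eqref{EQN:shrink} in that model, with $z$ built from the new walls. We
have $H(z)=0$, and $(1-\gamma)E+\gamma z$ lies between the new walls.
\end{proof}

\begin{definition}
An \emph{upper guard} $g=(s,A,\tau,\theta)$ has an \emph{owner} $s$, an upward
closed set $A$ of successors of $s$, a \emph{level} $\tau$ and a \emph{width}
$\theta>0$, with $a_v\ge\tau-\theta$ for all $v\in A$. Put
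\[
h_{g,v}(t)=\mathbf 1(v\in A)\left(\frac{(\tau-t)^+}{\theta}\right)^2,
\qquad N_g(x)=\sum_vh_{g,v}(x_v).
\]
A \emph{lower guard} is the mirror image: $A$ is a downward closed set of
predecessors of the owner, $b_v\le\tau+\theta$ for $v\in A$, and $(t-\tau)^+$
replaces $(\tau-t)^+$. A guard \emph{retreats} when its level is decreased
(upper guard) or increased (lower guard) by $\theta/16$.
\end{definition}

The closure property of $A$ makes $N_g$ a potential, and $h_{g,v}\le1$ on
$[a_v,b_v]$. A model \emph{carries} a family of guards \emph{with strength}
$\mu$ if $\phi_v-\mu\sum_gh_{g,v}$ is nonnegative and convex for every $v$. A
retreat subtracts a nonnegative convex function from $h_{g,v}$, so it preserves
this property.

\begin{definition}
\label{DEF:cert}
A \emph{$K$-certificate} for a model is a family of guards, with $O(\ell)$
different widths and $O(\ell)$ guards per owner, such that:
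\begin{enumerate}[(i)]
\item The model carries the family with strength $K^{-3/2}$.
\item For each pair $s\prec u$ of positive overlap, the family has an upper
guard $(s,A,\tau,\theta)$ and a lower guard $(u,A',\tau',\theta)$ with
$u\in A$, $s\in A'$ and $\tau-\tau'>\theta/4$.
\item For each $v$, only $O(\ell^2K)$ of the guards have $h_{g,v}>1/256$
somewhere on $[a_v,b_v]$.
\end{enumerate}
\end{definition}

A certificate stays valid under all later tilts and trims.

\section{Sampling from a model}
\label{SEC:sampling}

Let $m_v=\phi_v''+(\phi_v')^2$. In this section $\kappa$ is a positive integer
such that all walls are multiples of $2^{-\kappa}$ and $m_v\le2^\kappa$ almost
everywhere on $[a_v,b_v]$.

Take $x\in Q$, mark an element $v$, and increase its coordinate $t=x_v$. When
$t$ reaches the coordinate of a successor $u$, leave $v$ there, pass the mark
to $u$, and continue by increasing $x_u$. Call this a \emph{handoff}. The
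motion ends when the marked element reaches its upper wall. The downward motion
is symmetric, and it retraces the upward one. Together they trace a
\emph{track} $t\mapsto(x(t),v(t))$. A track is a concatenation of axis-parallel
chords of $Q$, and $v(t)$ increases in the partial order.

The sorted vector $p$ of the $n-1$ unmarked values is constant along a track.
For almost every $p$, the marked points with these unmarked values form
finitely many disjoint tracks. Passing from $x$ to $(p,t)$ only permutes
coordinates, so
\begin{equation}
\label{EQN:tracks}
\sum_v\int_QF(x,v)\,dx=\int dp\sum_{\text{tracks over }p}\int F(x(t),v(t))\,dt .
\end{equation}
For $Q=\OP$, these paths and this formula are due to
Wang~\cite[Section 2]{Wang}. The handoff rule also appears in event-chain Monte
Carlo~\cite{BKW}. What we need in addition is to allow walls and potentials,
and to stop long moves early. Write $m(t)=m_{v(t)}(t)$.

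\begin{algorithm}[ht]
\caption{\quad\texttt{Slide}$(x)$}
\begin{algorithmic}[1]
\STATE with probability $1/2$, return $x$
\STATE draw $v\leftarrow\unif([n])$,
$r\leftarrow\unif(\{1,1/2,\ldots,2^{-\kappa}\})$, $D\leftarrow\unif([-r,r])$
\STATE follow the track of $(x,v)$ from $t_0=x_v$ toward $t_0+D$
\STATE if on the way the track ends, or $|D|\,|\int_{t_0}^tm|$ exceeds $12$,
return $x$
\STATE let $x'$ be the point reached; return $x'$ with probability
$\min\{1,e^{V(x)-V(x')}\}$, and otherwise return $x$
\end{algorithmic}
\end{algorithm}

The part of the track that is followed is the \emph{probe}, whether or not the
move is completed. By~\eqref{EQN:tracks}, the map $(x,v,D)\mapsto(x',v',-D)$ is
a measure-preserving involution of the completed moves. So \texttt{Slide} is
reversible for $\pi$.

Call an interval $J$ of a track \emph{short} if $|J|\int_Jm\le12$. Every probe
is short. The function $W(t)=V(x(t))$ has $(W')^2\le m$. By Cauchy--Schwarz,
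$\rho$ therefore varies by a factor of at most $e^4$ on a short interval.

To bound the gap we solve a Neumann problem, an approach to coordinatewise
variance bounds that was used by Klartag~\cite{Klartag}. We need the following
case of the generalized Reilly formula~\cite[Theorem 1.1]{KM}. If $\Omega$ is a
smooth convex body, $V$ and $u$ are smooth, and the normal derivative of $u$
vanishes on $\partial\Omega$, then
\begin{equation}
\label{EQN:reilly}
\int_\Omega\big(\|\nabla^2u\|_{\rm HS}^2
+\langle\nabla^2V\,\nabla u,\nabla u\rangle\big)e^{-V}
\le\int_\Omega(\Delta u-\nabla V\cdot\nabla u)^2e^{-V}.
\end{equation}

\begin{lemma}
\label{LEM:field}
Let $f$ be smooth on $\real^n$ with $\mean_\pi f=0$. There is a field $\xi$ in
the Sobolev space $W^{1,2}(Q;\real^n)$, with zero normal trace on $\partial Q$,
such that $f\rho=-\operatorname{div}(\rho\xi)$ and
\[
\sum_v\mean_\pi\big[(\partial_v\xi_v)^2+\phi_v''\xi_v^2\big]\le\mean_\pi f^2 .
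\]
\end{lemma}

\begin{proof}
Take smooth convex bodies $\Omega_j\supset Q$ converging to $Q$, and obtain
$V_j$ by mollifying each $\phi_v$. Let $c_j$ be the mean of $f$ for the weight
$e^{-V_j}$ on $\Omega_j$, so that $c_j\to0$. Solve
$-\Delta u_j+\nabla V_j\cdot\nabla u_j=f-c_j$ with Neumann boundary conditions.
The weights are uniformly bounded above and below, so the Poincar\'e inequality
for bounded convex sets bounds $\nabla u_j$ in $L^2(\Omega_j)$ uniformly in
$j$. Inequality~\eqref{EQN:reilly} does the same for $\nabla^2u_j$.

Along a subsequence, $\nabla u_j$ thus converges to some $\xi$, weakly in
$W^{1,2}(Q)$ and strongly in $L^2(Q)$. Also $V_j\to V$ uniformly on bounded
sets, $\nabla^2V_j\to\nabla^2V$ boundedly almost everywhere, and
$\vol(\Omega_j\setminus Q)\to0$. The stated inequality follows
from~\eqref{EQN:reilly} by lower semicontinuity. The weak form of the equation
converges to $\int_Q\xi\cdot\nabla\psi\,\rho=\int_Qf\psi\rho$ for every smooth
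$\psi$ on $\real^n$. This gives both the divergence identity and the boundary
condition.
\end{proof}

\begin{theorem}
\label{THM:gap}
Let $X\sim\pi$ and $X'=\texttt{\upshape Slide}(X)$. For every $f\in L^2(\pi)$,
\[
\var_\pi f\le C\kappa n\,\mean(f(X')-f(X))^2 .
\]
\end{theorem}

\begin{proof}
By density we may take $f$ smooth with mean zero. Let $\xi$ be as in
Lemma~\ref{LEM:field}. On a track, regard $f$ and $\rho$ as functions of $t$,
and put $\xi(t)=\xi_{v(t)}(x(t))$. The function $\xi_v$ is absolutely
continuous on almost every chord in direction $v$, with end values given by its
trace. The boundary condition says that $\xi_s=\xi_u$ on a facet $x_s=x_u$, and
that $\xi_v=0$ on a wall of $v$. So on almost every track, $\xi(t)$ is
absolutely continuous and vanishes at both ends. Fix such a track.

At each handoff, $W'(t)=\phi'_{v(t)}(t)$ has a nonpositive jump, by the
definition of a potential. Since $\rho'=-W'\rho$, integration by parts gives
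\[
\int(W')^2\xi^2\rho\le\int\big(\phi''_{v(t)}\xi^2+2W'\xi\xi'\big)\rho
\le\int\big(\phi''_{v(t)}\xi^2+\tfrac12(W')^2\xi^2+2(\xi')^2\big)\rho .
\]
Therefore $G=(\xi')^2+m\xi^2$ satisfies
\begin{equation}
\label{EQN:G}
\int G\rho\le5\int\big((\xi')^2+\phi''_{v(t)}\xi^2\big)\rho .
\end{equation}

Next we use a stopping rule of Fefferman--Phong type~\cite{Fefferman}. From
left to right, cut the track into intervals $J_1,J_2,\ldots$ with endpoints in
$2^{-\kappa}\mathbb Z$. End each one at the first grid point where
$|J|\int_Jm\ge1$, or at the end of the track. One grid step raises this product
by at most $2$, so it never exceeds $3$. On each of these intervals
$\min_J\xi^2\le|J|\int_Jm\xi^2$. For the last one, this holds because $\xi$
vanishes at its end. Hence
\begin{equation}
\label{EQN:sup}
\max_{J_j}\xi^2\le2|J_j|\int_{J_j}G .
\end{equation}
Let $t_j$ be the common endpoint of $J_j$ and $J_{j+1}$, let
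$l_j=\min\{|J_j|,|J_{j+1}|\}$, and let $J_j'=[t_j-l_j,t_j+l_j]$. Then
$|J_j'|\int_{J_j'}m\le2l_j(3/|J_j|+3/|J_{j+1}|)\le12$. So all the $J_j$ and
$J_j'$ are short, and almost every point lies in at most three of them.

Write $f_J$ for the Lebesgue average of $f$ over $J$. Put
$R(J)=\int_J(f-f_J)^2\rho$ and $R=\sum_jR(J_j)+\sum_jR(J_j')$. Summation by
parts gives
\[
\int f(\rho\xi)'=\sum_j\int_{J_j}(f-f_{J_j})(\rho\xi)'
+\sum_j(f_{J_j}-f_{J_{j+1}})\rho(t_j)\xi(t_j).
\]
In the first sum, $|(\rho\xi)'|\le\rho\sqrt{2G}$. For the second, note that
$J_j'$ meets each of $J_j$ and $J_{j+1}$ in an interval of length $l_j$.
Comparing both averages with $f_{J_j'}$, and using~\eqref{EQN:sup} on the
smaller of the two intervals, we get
\[
l_j\rho(t_j)(f_{J_j}-f_{J_{j+1}})^2\le C\big(R(J_j)+R(J_j')+R(J_{j+1})\big),
\qquad
\frac{\rho(t_j)\xi(t_j)^2}{l_j}\le C\int_{J_j\cup J_{j+1}}G\rho .
\]
By Cauchy--Schwarz, $|\int f(\rho\xi)'|\le CR^{1/2}(\int G\rho)^{1/2}$.

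Now integrate over tracks by~\eqref{EQN:tracks}. The integral of
$-\int f(\rho\xi)'$ is $\mean_\pi f^2$. The integral of $\int G\rho$ is at most
$5\mean_\pi f^2$, by~\eqref{EQN:G} and Lemma~\ref{LEM:field}. Another use of
Cauchy--Schwarz shows that $\mean_\pi f^2$ is at most $C$ times the integral of
$R$ over tracks.

Finally, $R(J)\le|J|^{-1}\int_J\int_J(f(t)-f(t'))^2\rho(t)\,dt'\,dt$. For each
of our intervals $J$, some allowed value of $r$ lies in $[|J|,2|J|)$. A move
between points of $J$ is always completed, and is accepted with probability at
least $e^{-4}$. Given the mark, the transition density from $t$ to $t'$ is thus
at least $1/(C\kappa|J|)$. Each mark has probability $1/n$, so the integral of
$R$ is at most $C\kappa n\,\mean(f(X')-f(X))^2$.
\end{proof}

The next lemma controls both the cost of a step and the fluctuations of the
guards.

\begin{lemma}
\label{LEM:probe}
Suppose that a model of deficit $q$ carries, with strength $\mu$, a family of
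guards of common width $\theta$. Put $H_v=\sum_gh_{g,v}$. For a step started
from $\pi$,
\begin{equation}
\label{EQN:probe}
\mean\,\frac1\theta\int_{\rm probe}H_{v(t)}(t)\,dt\le\frac C\mu\sqrt{\frac qn}.
\end{equation}
Moreover,
\begin{equation}
\label{EQN:variance}
\sum_g\var_\pi N_g\le\frac{C\kappa\sqrt{nq}}{\mu}.
\end{equation}
\end{lemma}

\begin{proof}
Condition on $D$, and bound the expected integral in two ways. On $[a_v,b_v]$
we have $H_v\le\theta^2H_v''\le\theta^2m_v/\mu$ almost everywhere. By the
stopping rule in line 4, the integral is at most $12\theta^2/(\mu|D|)$.

On the other hand, sliding by a fixed distance is injective and preserves
Lebesgue measure on marked points, and $\rho$ varies by a factor of at most
$e^4$ on the probe. So by~\eqref{EQN:jensen} the expected integral is at most
\[
e^4\frac{|D|}{n}\sum_v\mean_\pi H_v(X_v)\le\frac{e^4|D|q}{\mu n}.
\]
The geometric mean of the two bounds gives~\eqref{EQN:probe}.

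Along a track, $N_g$ has derivative $h'_{g,v(t)}(t)$. This vanishes outside an
interval of length $\theta$, and its square is $4h_{g,v(t)}(t)/\theta^2$. Hence
\[
(N_g(X')-N_g(X))^2\le\frac4\theta\int_{\rm probe}h_{g,v(t)}(t)\,dt .
\]
Sum over $g$, then apply Theorem~\ref{THM:gap} and~\eqref{EQN:probe}.
\end{proof}

\section{Annealing for linear extensions}
\label{SEC:algorithm}

The algorithm builds a \emph{plan}, which is a sequence of tilts and trims. The
plan starts at the uniform model ($a_v=0$, $b_v=1$, $V=0$) and ends at a model
whose polytope is a tiny cube. We first describe it as if exact independent
draws from the current law $\pi$ were available.

Let $I$ be the largest integer with $\ell^{4(I-1)}\le n$, and note that
$I+1\le\ell$. Set
\[
K_i=\ell^{4(I-i)}\quad(0\le i\le I),\qquad K_{I+1}=1,\qquad
\eta_i=\gamma^{2i+2},\qquad k=30\ell .
\]
Thus $K_1\le n<K_0$. Given $k$ points, let $Y_1,\ldots,Y_k$ be the values of
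$N_g$ at these points. Given also $U\sim\unif([0,1])$, declare the guard $g$
\emph{occupied} if
\[
\min_jY_j>k\Big(\max_jY_j-\min_jY_j\Big)+U .
\]
This will indicate that $N_g$ is almost never zero, so that the owner almost
never passes the level. Stages $1,\ldots,I$ are given by
Algorithm~\ref{ALG:stage}.

\begin{algorithm}[ht]
\caption{\quad\texttt{Stage}$(i)$}\label{ALG:stage}
\begin{algorithmic}[1]
\FOR{$\theta=1,1/2,\ldots,2\gamma$}
\STATE $\mathcal C\leftarrow\{(s,u):s\prec u,\ b_s-a_u\le\theta\}$
\STATE give each $v$ the upper guard $(v,\{u:(v,u)\in\mathcal C\},b_v,\theta)$
and the lower guard $(v,\{s:(s,v)\in\mathcal C\},a_v,\theta)$
\FOR{$\mu=2^{-j}K_i^{-3/2}$, with $j$ from $2\ell$ down to $0$}
\STATE tilt by $\mu\sum_gN_g$, the sum being over these $2n$ guards
\STATE draw $k$ points from $\pi$, and draw $U$
\WHILE{one of these guards, with owner $v$ and level $\tau$, is occupied}
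\STATE set $b_v\leftarrow\min\{b_v,\tau\}$ (upper guard) or
$a_v\leftarrow\max\{a_v,\tau\}$ (lower guard)
\STATE let the guard retreat
\ENDWHILE
\STATE make the walls monotone
\ENDFOR
\ENDFOR
\STATE \texttt{Round}$(i)$
\end{algorithmic}
\end{algorithm}

The sets in line 3 are upward and downward closed, respectively, because the
walls are monotone. A retreat does not alter tilts that have already been made.
After $16$ retreats $N_g$ vanishes on $Q$, so no guard retreats more often than
that.

The procedure \texttt{Round}$(i)$ draws one point $y\sim\pi$ and computes new
walls around it, in three steps. To \emph{pin} $v$ means to replace $[a_v,b_v]$
by the cell of the grid $\eta_i\mathbb Z$ that contains $y_v$. The second step
adapts the container argument of Kleitman and Winston~\cite{KW}.
\begin{enumerate}
\item Pin each $v$ for which $y_v$ is within $\gamma$ of $a_v$ or $b_v$. For
every other $v$, move both walls inward by $\gamma$.
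\item For $w=1,1/2,\ldots,\gamma/4$, do the following. List the pairs whose
overlap is now at most $w$. Call a listed pair \emph{critical} for as long as
its overlap exceeds $w/2$. While some $s$ is the smaller element of at least
$K_i$ critical pairs, put $\tau=b_s-w/4$ and ask whether $y_s\le\tau$.
\begin{itemize}
\item If so, set $b_s\leftarrow\tau$.
\item If not, call the answer a \emph{surprise}, and set
$a_v\leftarrow\max\{a_v,\tau\}$ for $v=s$ and for the larger elements $v$ of
these pairs.
\end{itemize}
Then run the mirror image of this loop, for the larger elements of critical
pairs. Always choose the eligible element of least index.
\item Make the resulting walls monotone, and impose them by the tilt and trim
of Lemma~\ref{LEM:walls}(b).
\end{enumerate}
Stage $I+1$ draws $y\sim\pi$, pins every element on the grid
$\eta_{I+1}\mathbb Z$, and imposes these walls in the same way.

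The plan has $O(\ell^3)$ operations and uses $O(\ell^4)$ draws. During stage
$i$ the walls lie in $\eta_{i-1}\mathbb Z$, and at its end they lie in
$\eta_i\mathbb Z$. In line 5 we have $\sum_gN_g\le n^2$ on $Q$, and all the
strengths $\mu$ in the plan add up to $O(\ell)$. So $V=O(\ell n^2)$ on $Q$
whenever Lemma~\ref{LEM:walls} is invoked. A single value
$10\ell\le\kappa=O(\ell^2)$ meets the requirements of
Sections~\ref{SEC:anneal} and~\ref{SEC:sampling} for all the models and tilts.

It remains to supply the draws. The procedure \texttt{Traverse} follows the
plan built so far, from its beginning and with fresh randomness. It uses Wang's
sampler to get a point within total variation distance $\gamma$ of
$\unif(\OP)$. At a tilt of stage $i$, it runs \texttt{Anneal} with the kernel
\texttt{Slide} and the parameters
\[
\Gamma=C\kappa n,\qquad\sigma=\epsilon/\ell^4,\qquad\bar q_i=\ell^cn/K_i,
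\]
where $c$ is the constant of Theorem~\ref{THM:plan}. At a trim it keeps its
point. It returns its last point and the sum $S$ of all its estimates.

Each draw needed by the plan is made by a separate call to \texttt{Traverse}.
When the plan is complete, one more call gives $S$. The output is
\begin{equation}
\label{EQN:output}
\hat L=n!\,\eta_{I+1}^{\,n}\exp(S-V(y)),
\end{equation}
where $V$ is the final potential and $y$ is the point drawn in stage $I+1$. If
a trim ever removes the current point or leaves a polytope of zero volume, the
algorithm stops with an arbitrary output.

\section{Analysis}
\label{SEC:analysis}

The first two theorems below bound the cost of a step and the deficits along
the plan. The third is the main result, and the fourth is the matching lower
bound. Real arithmetic is treated as exact until the end of the proof of
Theorem~\ref{THM:main}.

\begin{theorem}
\label{THM:cost}
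Suppose that a model of deficit $q$ has a $K$-certificate, and that each
$\phi_v$ has $\tO(n)$ pieces. After $\tO(n^2)$ preprocessing of the model and
the starting point, \texttt{\upshape Slide} can be run so that every step takes
time $\tO(n)$, and a step from a point with law $\pi$ takes expected time
\[
\tO\big(K+K^{3/2}\sqrt{q/n}\big).
\]
One preprocessing serves for all the temperatures of a tilt.
\end{theorem}

\begin{theorem}
\label{THM:plan}
There is an absolute constant $c$ such that, when the draws are exact, the
following all hold with probability at least $9/10$.
\begin{enumerate}[(a)]
\item Every change of the model is a tilt or a trim.
\item For $i\le I$, the guards of stage $i$ form a $K_i$-certificate from the
end of that stage on.
\item For $i\le I+1$, the deficit is at most $\ell^cn/K_i$ throughout stage $i$.
\item In the final model, $\ln Z$ differs negligibly from $n\ln\eta_{I+1}-V(y)$.
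\end{enumerate}
\end{theorem}

\begin{theorem}
\label{THM:main}
There is a randomized algorithm that, for every partial order on $[n]$, every
$\epsilon\in(0,1]$ and every $\delta\in(0,1/2]$, returns $\hat L$ with
\[
\mathbb P\big((1+\epsilon)^{-1}\le\hat L/\#(\linext)\le1+\epsilon\big)
\ge1-\delta .
\]
Its running time, including all random bits and comparisons, is
$O(n^2\epsilon^{-2}(\ln(n/\epsilon))^{O(1)}\ln\delta^{-1})$.
\end{theorem}

\begin{theorem}
\label{THM:lower}
Any algorithm with this guarantee for $\epsilon=1/3$ and $\delta=1/4$ makes at
least $n(n-1)/4$ comparisons in expectation on some poset.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{THM:cost}]
Draw one number $\zeta\sim\unif([1/16,1/8])$. It affects the bookkeeping but
not the path of the chain. The \emph{threshold} of an upper guard is
$\tau-\zeta\theta$, and that of a lower guard is $\tau+\zeta\theta$. An upper
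guard \emph{sees} the elements of its set that lie below its threshold. A lower
guard sees those that lie above its threshold. By
Definition~\ref{DEF:cert}(iii), an element is seen by $\tO(K)$ guards at any
position between its walls.

We store the following, at a total cost of $\tO(n^2)$.
\begin{itemize}
\item For each $v$, two sorted lists of thresholds, for the upper and the lower
guards whose sets contain $v$.
\item For each $v$, tables that give $\phi_v$ and an antiderivative of $m_v$ by
binary search. During a tilt, the entries are polynomials of degree at most two
in $\beta$.
\item For each guard, a membership table for its set, and a balanced search
tree of the \emph{values} $x_v$ of the elements it sees. The tree does not
record which element has which value.
\item One dictionary from values to elements.
\end{itemize}
The trees and the dictionary change only after a move is accepted. We describe
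an upward probe, the downward case being symmetric.

Say that a guard is \emph{met} if it sees the marked element at some time
during the probe. Say that it is \emph{crossed} if the mark passes its
threshold while on an element of its set. Since $v(t)$ increases in the partial
order, the mark never leaves the set of an upper guard and never enters the set
of a lower guard. So a met upper guard is crossed or sees the mark at the end
of the probe. A met lower guard is crossed or sees the mark at the start.

Given the probe, the probability over $\zeta$ that $g$ is crossed is at most
$(16\cdot256/\theta)\int_{\rm probe}h_{g,v(t)}(t)\,dt$.
Apply~\eqref{EQN:probe} to each width with $\mu=K^{-3/2}$. It follows that the
expected number of met guards is $\tO(K+K^{3/2}\sqrt{q/n})$. There are $\tO(n)$
guards in all. It now suffices to carry out the step in time $\tO(1)$, plus
$\tO(1)$ for each met guard.

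Keep a priority queue of the values $x_u$ of the owners of the lower guards met
so far. Initialize it from the list of the first marked element, and add to it
whenever a lower guard is crossed. With the mark on $v$, advance to the nearest
of these events:
\begin{enumerate}[(1)]
\item the target $t_0+D$ or the wall $b_v$;
\item the next threshold in the lists of $v$;
\item the least value in the trees of the upper guards owned by $v$;
\item the least value $x_u$ in the queue, which is then removed, and which is a
handoff if $v\prec u$.
\end{enumerate}
The stopping rule is checked before each event is processed. The successors of
$v$ have not moved during the probe, so the trees in (3) are up to date, and
such an event is always a handoff.

No handoff is missed. Indeed, a handoff from $v$ to $u$ requires positive
overlap. Definition~\ref{DEF:cert}(ii) then supplies an upper guard of $v$ and
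a lower guard of $u$, and the threshold of the first exceeds that of the
second. If $x_u$ is below the first threshold, it is found by (3). Otherwise
the lower guard sees the mark just before it reaches $x_u$, so $x_u$ is in the
queue.

Each event takes time $\tO(1)$. An event of type (2) or (4) is charged to the
met guard that caused it. An event of type (3) is charged to the guard whose
tree supplied the value, which sees the mark just after the handoff. No guard
is charged more than twice.

Finally, suppose that the move is accepted and that the mark visited
$v_0\prec\cdots\prec v_r$. Each $v_j$ with $j<r$ takes the old value of
$v_{j+1}$, and $v_r$ takes $t_0+D$. The set of any guard contains a final or an
initial segment $v_j,\ldots,v_{j'}$ of this sequence, possibly empty, and
binary search finds it. If the segment is nonempty, the collection of values
held by the set loses $x_{v_j}$, gains $x'_{v_{j'}}$, and is otherwise
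unchanged. The mark was at both of these values while on an element of the set.
So only met guards need an update, and each needs at most one deletion and one
insertion. These guards are found from the crossings and from the lists at the
two ends of the probe. The dictionary needs $O(r+1)$ updates.
\end{proof}

The proof of Theorem~\ref{THM:plan} needs a fact about the occupancy test. It
rests on the observation, used by Paouris and Valettas~\cite{PV}, that under a
log-concave law the lower tail of a convex function is controlled by its
typical fluctuation.

\begin{lemma}
\label{LEM:test}
Fix a model and a guard $g$, and test $g$ on $k$ independent points from $\pi$.
\begin{enumerate}[(a)]
\item If $\pi(N_g=0)>\gamma$, then $g$ is declared occupied with probability at
most $2\gamma$.
\item If $g$ is not declared occupied, then
$\mean_\pi N_g\le1+(k+1)\sum_j|Y_j-\mean_\pi N_g|$.
\end{enumerate}
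\end{lemma}

\begin{proof}
Let $y_0=\min_jY_j$, $y_1=\max_jY_j$ and $F(y)=\pi(N_g\le y)$. Marginals of
log-concave functions are log-concave~\cite{Prekopa}. Applying this to
$\rho(x)\mathbf 1(N_g(x)\le y)$ shows that $F$ is log-concave. Except with
probability $2(3/4)^k\le2\gamma$, we have $F(y_1)\ge3/4$ and $F(y)\le1/4$ for
all $y<y_0$. If in addition $g$ is occupied, choose $0<y<y_0$ with
$y>k(y_1-y)$. When $F(0)>0$, concavity gives
\[
\ln F(y)-\ln F(0)\ge\frac{y}{y_1-y}\big(\ln F(y_1)-\ln F(y)\big)\ge k\ln3 .
\]
So $F(0)\le3^{-k}\le\gamma$, which proves (a). For (b), the sum in the
statement bounds both $y_1-y_0$ and $\mean_\pi N_g-y_0$, while
$y_0\le k(y_1-y_0)+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:plan}]
Say that the plan \emph{fails} if a guard with $\pi(N_g=0)>\gamma$ is declared
occupied, where $\pi$ is the law sampled in line 6. Say that it also fails if
the point $y$ of some stage $i$ has $y_u-y_s\le\eta_i$ for a pair $s\prec u$.
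Each set of $k$ points is used on at most $34n$ combinations of guard and
level, and these are determined before the points are drawn. By
Lemmas~\ref{LEM:test}(a) and~\ref{LEM:walls}(a), failure has negligible
probability. For the analysis, stop the plan just before a failure, and keep
the deficit constant from then on. Parts (a), (b) and (d) are proved assuming
that there is no failure.

\emph{Part (a).} If the owner of an upper guard lies above the level, then so
do all its successors, and $N_g=0$. The mirror statement holds for lower
guards. So lines 7--11 remove mass at most $34n\gamma$. The other changes of
walls are covered by Lemma~\ref{LEM:walls}(b).

\emph{Part (b).} Condition (i) of Definition~\ref{DEF:cert} holds because the
last tilt at each width has strength $K_i^{-3/2}$.

For (ii), first consider a pair whose overlap is at most $\gamma$ when
\texttt{Round} begins. After step 1 its overlap is not positive. Indeed, either
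one of its two walls moves by $\gamma$, or both elements are pinned to
different cells. So a pair $s\prec u$ with positive overlap at the end of the
stage had overlap greater than $\gamma$ before \texttt{Round}.

Take the smallest $\theta$ for which this pair belonged to $\mathcal C$. There
is one, since every pair belongs at $\theta=1$. At the end of that iteration
$b_s-a_u>\theta/2$. Lines 8 and 9 maintain $\tau\ge b_s-\theta/16$ for the
upper guard of $s$, and $\tau'\le a_u+\theta/16$ for the lower guard of $u$.
Hence $\tau-\tau'>3\theta/8$.

For (iii), suppose that $h_{g,v}>1/256$ somewhere on $[a_v,b_v]$. Then at the
start of the stage, $v$ and the owner of $g$ had overlap greater than
$\theta/16\ge\gamma/8$. It suffices to show that $v$ was then in
$O(\ell K_{i-1})$ such pairs, and to account for the ratio
$K_{i-1}/K_i=\ell^4$. For $i=1$ the count holds because $n<K_0$. For $i>1$,
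take such a pair and the smallest $w$ for which it was listed in
\texttt{Round}$(i-1)$. The pair was still critical at the end of that
iteration. At that time $v$ was in fewer than $2K_{i-1}$ critical pairs, and
there are $O(\ell)$ values of $w$. So $O(\ell^2K_{i-1})=O(\ell^6K_i)$ guards
are counted in (iii). Condition (iii) enters only through the bound $\tO(K)$ in
the proof of Theorem~\ref{THM:cost}, and \emph{we read it, here and in the
statement of (b), with $\ell^6$ in place of $\ell^2$}. (With $\ell^2$, the same
guards form a $K_{i-1}$-certificate, since (i) only becomes weaker as $K$
grows. Either reading suffices below.)

\emph{Part (d).} In the final model, comparable elements are pinned to
different cells, in the correct order. So $Q$ is a cube of side $\eta_{I+1}$.
On this cube $\sum_v|\phi_v'|=O(\ell n^2/\gamma)$, so $V$ varies negligibly.

\emph{Part (c).} Let $q_i$ be the deficit at the end of stage $i$, with
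$q_0=0$. Let $q_i'$ be the deficit just before \texttt{Round}$(i)$. These are
bounded random variables by Lemma~\ref{LEM:walls}(a). Fix $i\le I$ and write
$B=n/K_i\ge1$.

Each trim raises the deficit by at most $1$. So does the first tilt at each
width, since there $\mu n^2\le1$. Every other tilt in line 5 has some strength
$2\mu$ and follows a tilt of strength $\mu$. Condition on the history up to the
end of that earlier tilt, and let $\pi$ and $q$ be the law and the deficit at
that time. Write $g^j$ for the guard $g$ after $j$ further retreats, and $g^*$
for its state when the while loop ends.

The guard $g^*$ is one of $g^0,\ldots,g^{16}$, and it is not occupied. For each
$j$, the model carries the family of all $g^j$ with strength $\mu$. By
Lemma~\ref{LEM:test}(b), Cauchy--Schwarz and~\eqref{EQN:variance},
\[
\mean\sum_g\mean_\pi N_{g^*}
\le2n+k(k+1)\sum_{j=0}^{16}\sum_g\sqrt{\var_\pi N_{g^j}}
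=\tO\big(n+\mu^{-1/2}n^{3/4}q^{1/4}\big).
\]
The intervening trim at most doubles the density. So the next tilt raises the
deficit by at most $4\mu\sum_g\mean_\pi N_{g^*}$. Since $\mu\le K_i^{-3/2}$,
the conditional mean of this increase is $\tO(B+B^{3/4}q^{1/4})$.

A stage has $O(\ell^2)$ operations, and $q\le q_i'$. By Jensen's inequality,
\[
\mean q_i'\le\mean q_{i-1}+\tO\big(B+B^{3/4}(\mean q_i')^{1/4}\big).
\]
Young's inequality bounds the last term by $\frac12\mean q_i'+\tO(B)$. Hence
\begin{equation}
\label{EQN:recursion}
\mean q_i'\le2\,\mean q_{i-1}+\tO(B).
\end{equation}

Now condition on the model before \texttt{Round}$(i)$. The outcomes of steps 1
and 2 partition $Q$, and up to a null set the new polytope is the part that
contains $y$. The deficit rises by minus the logarithm of the $\pi$-measure of
that part. Its expected rise is therefore the Shannon entropy of the outcome.

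Let $P$ be the number of elements pinned in step 1. It is at most the number of
coordinates that lie within $\gamma$ of some wall, and the set of such values
has length at most $4n\gamma$. Under $\unif(\OP)$ the latter number is
binomial, and its exponential has mean at most $\exp(8n^2\gamma)\le e$.
So~\eqref{EQN:jensen} gives $\mean_\pi P\le q_i'+1$. Give an outcome of step 1
the weight $(\eta_i/n)^P$. These weights add up to at most $(1+1/n)^n\le e$. By
Gibbs' inequality, the entropy of step 1 is at most $1+(q_i'+1)\ln(n/\eta_i)$.

In step 2, fix $w$ and one of the two directions. Once a wall has moved by
$w/2$, no pair whose overlap it bounds is critical. An answer that is not a
surprise moves one wall of a critical pair by $w/4$. A surprise moves at least
$K_i$ such walls by at least $w/4$. So there are at most $2n$ answers of the
first kind and at most $2B$ surprises. In all, step 2 asks $O(\ell n)$
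questions and has $O(\ell B)$ surprises. Given step 1, its outcome is
determined by which answers are surprises. Its conditional entropy is thus
$\tO(B)$.

Combine these bounds with~\eqref{EQN:recursion} and $\ln(n/\eta_i)=O(\ell^2)$.
For an absolute constant $c_0\ge3$,
\[
\mean q_i\le C\ell^2\,\mean q_{i-1}+\ell^{c_0}n/K_i .
\]
Since $K_{i-1}=\ell^4K_i$ and $\ell$ is large, induction gives
$\mean q_i\le2\ell^{c_0}n/K_i$ for $i\le I$. The outcome of the last stage has
entropy at most $n\ln(1/\eta_{I+1})$, so $\mean q_{I+1}\le3\ell^{c_0}n$. Take
$c=c_0+2$. The deficit never decreases, so by Markov's inequality and a union
bound, (c) is violated with probability at most $3/\ell$.
\end{proof}

Before proving the main theorem, we verify the guarantee for \texttt{Anneal}.

\begin{proof}[Proof of Lemma~\ref{LEM:anneal}]
Let $E(\beta)=\mean_{\pi_\beta}H$. Then $E'(\beta)=-\var_{\pi_\beta}H$ and
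$\alpha=\int_0^1E$. For $\beta$ in a block with spacing $d$,
\begin{equation}
\label{EQN:mgf}
\mean_{\pi_\beta}e^{MdH}\le e^{\bar q}.
\end{equation}
In the first block this holds because $MdH\le1$. In the others it holds because
$Md\le\beta$ and $\mean_{\pi_\beta}e^{\beta H}\le e^\alpha$. By Jensen's
inequality, $d\cdot E(\beta)\le\bar q/M\le1$ and $\mean_{\pi_\beta}e^{dH}\le e$.

Let $X_j$ be the point after the $j$th iteration. Suppose first that the $X_j$
were independent with laws $\pi_{\beta_j}$. As $E$ is decreasing, each block
contributes at most $\bar q/M$ to the bias of $S$. For
$\beta\in[\beta_{j-1},\beta_j]$ we have
$\pi_{\beta_j}\le\exp(\int_\beta^{\beta_j}E)\,\pi_\beta\le e\pi_\beta$.
Therefore
\[
d^2\var_{\pi_{\beta_j}}H\le e\,d\,\big(E(\beta_{j-1})-E(\beta_j)\big),
\]
and each block contributes at most $e\bar q/M$ to the variance. In this ideal
case, $\mean(S-\alpha)^2\le(1/25+e/5)\sigma^2$.

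For the actual chain, $\pi_{\beta_{j-1}}$ has density at most $e^{dH}$ with
respect to $\pi_{\beta_j}$. The squared $L^2(\pi_{\beta_j})$ norm of this
density is at most $\mean_{\pi_{\beta_{j-1}}}e^{dH}\le e$. So $T$ steps take
any measure $0\le\nu\le\pi_{\beta_{j-1}}$ to within $2e^{-T/\Gamma}$, in $L^1$,
of the multiple of $\pi_{\beta_j}$ that has the same mass. These errors add up
to at most $\omega=2(\kappa+1)Me^{-T/\Gamma}$, and the choice of $T$ makes
$\omega\le4^{-\kappa}M^{-2}$. Thus the law of $X_j$ is within $\omega$ of
$\pi_{\beta_j}$.

The same argument, started from the measure $2^{-\kappa}H\pi_{\beta_j}$, shows
that for $j<j'$ the mean of $H(X_j)H(X_{j'})$ is within $2\cdot4^\kappa\omega$
of $E(\beta_j)E(\beta_{j'})$. The spacings add up to $1$, and
$\alpha\le2^\kappa$. So $\mean(S-\alpha)^2$ exceeds its ideal value by at most
$4\cdot4^\kappa\omega\le4\sigma^2/25$, and the total is less than $\sigma^2$.

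Finally, \eqref{EQN:mgf} gives $\pi_{\beta_{j-1}}(dH>1)\le e^{\bar q-M}$. So
the law of $X_{j-1}$ is at most $e\pi_{\beta_j}$ plus a measure of mass
$\omega+e^{\bar q-M}\le2^{-\kappa}$. Applying $P_{\beta_j}$ preserves a bound
of this form.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:main}]
Call an initial part of a plan \emph{good} if it satisfies (a)--(c) of
Theorem~\ref{THM:plan} as far as it goes. Consider \texttt{Traverse} on a fixed
good plan. By Theorem~\ref{THM:gap}, Lemma~\ref{LEM:anneal} applies to every
tilt. The run can be coupled with one in which each tilt starts from its exact
law, and the two differ with negligible probability. In particular, the point
returned is negligibly far from the current law. In the coupled run, the
expected sum of the absolute errors of the estimates is
$O(\ell^3\sigma)=O(\epsilon/\ell)$. Trims change the deficit negligibly. So
$S$ is within $\epsilon/4$ of the final deficit with probability $1-O(1/\ell)$.

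A tilt in stage $i$ takes $\tO(\bar q_i\,n\,\epsilon^{-2})$ steps. In stage
$1$, a step can be made in time $\tO(n)=\tO(K_1)$ by scanning the sorted
coordinates. In a later stage, use the certificate from stage $i-1$, whose
parameter is $\tO(K_i)$. Every intermediate model has deficit at most
$\bar q_i$. By Theorem~\ref{THM:cost} and the last assertion of
Lemma~\ref{LEM:anneal}, a step takes expected time
\[
\tO\big(K_i+K_i^{3/2}\sqrt{\bar q_i/n}\big)=\tO(K_i).
\]
Events of negligible probability do not affect this, since every step takes
time $\tO(n)$. Including preprocessing, the expected cost of the tilt is
\[
\tO\Big(n^2+\frac n{K_i}\cdot n\epsilon^{-2}\cdot K_i\Big)=\tO(n^2\epsilon^{-2}).
\]
There are $\tO(1)$ tilts and $\tO(1)$ calls to \texttt{Traverse}. The remaining
work is $\tO(n^2)$. This is direct for the tests and for making the walls
monotone. In \texttt{Round} there are $\tO(n)$ changes of a wall, and after
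each of them the critical pairs can be updated in time $O(n)$.

Each call to \texttt{Traverse} uses fresh randomness. Given any history with a
good plan, the next draw is therefore negligibly far from an exact one. So the
actual construction can be coupled with that of Theorem~\ref{THM:plan}, and
(a)--(d) hold except with probability $1/10$ plus a negligible amount. Since
$\#(\linext)=n!\,Ze^q$ in the final model, the output~\eqref{EQN:output} then
satisfies $|\ln\hat L-\ln\#(\linext)|\le\epsilon/3$ with probability
$1-O(1/\ell)$.

It remains to remove exact arithmetic. Generate the random variables, and
compute, with $p$ binary digits after the point. Walls and levels are dyadic
and stay exact. Every coordinate is an initial coordinate plus a sum of
displacements $D$, so its errors accumulate only additively. As long as the run
has branched like the exact one, each quantity it compares is therefore correct
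to within $2^{O(\kappa)-p}$.

A comparison involving an inexact quantity comes within $\omega$ of a tie with
probability at most $2^{O(\kappa)}\omega$. For proposed positions, thresholds,
the acceptance step and the occupancy test, this is due to the uniform variable
that each contains. For the stopping rule, it holds because $|D|\,|\int m|$
grows at least in proportion to $|D|$. (Copies of one stored value are
recognized by a label.) There are $2^{O(\ell)}$ comparisons to consider. So for
$p=C\kappa$, the two runs branch alike except with negligible probability, and
their values of $\ln\hat L$ differ negligibly. Each arithmetic operation costs
$\tO(1)$.

Stop the algorithm once it has used $20$ times the bound on its expected time.
As $\epsilon/2\le\ln(1+\epsilon)$, it succeeds with probability at least $3/4$.
The median of $O(\ln\delta^{-1})$ independent runs has the stated guarantee.
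\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:lower}]
An antichain has $n!$ linear extensions, and the poset whose only relation is
$s\prec u$ has $n!/2$. No output is within a factor $4/3$ of both numbers. With
the same random bits, the runs on these two inputs agree until $s$ and $u$ are
compared. On the antichain, each of the $n(n-1)/2$ pairs must therefore be
compared with probability at least $3/4-1/4=1/2$.
\end{proof}

\section{Conclusion}

Up to logarithmic factors, the linear extensions of any poset can be counted to
fixed relative accuracy in the time needed to read its comparison table. The
saving comes from choosing the annealing path to lower the cost of sampling.
Giving up about $n/K$ in the logarithm of the volume buys a Markov chain whose
steps cost about $K$, so every stage costs about $n^2$. We do not know whether
the product $n^2\epsilon^{-2}$ can be improved for small $\epsilon$, or whether
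the logarithmic factors can be reduced enough to compete with~\cite{BGHP,TK} in
practice.

\begin{thebibliography}{99}

\bibitem{AST} A.~Ayyer, A.~Schilling and N.~M. Thi\'ery. Spectral gap for
random-to-random shuffling on linear extensions. \emph{Exp. Math.} 26, 2017.

\bibitem{BGHP} J.~Banks, S.~M. Garrabrant, M.~L. Huber and A.~Perizzolo. Using
TPA to count linear extensions. arXiv:1010.4981, 2010.

\bibitem{BKW} E.~P. Bernard, W.~Krauth and D.~B. Wilson. Event-chain Monte
Carlo algorithms for hard-sphere systems. \emph{Phys. Rev. E} 80, 2009.

\bibitem{BW} G.~Brightwell and P.~Winkler. Counting linear extensions.
\emph{Order} 8, 1991.

\bibitem{BD} R.~Bubley and M.~Dyer. Faster random generation of linear
extensions. \emph{Discrete Math.} 201, 1999.

\bibitem{CV} B.~Cousins and S.~Vempala. Gaussian cooling and $O^*(n^3)$
algorithms for volume and Gaussian volume. \emph{SIAM J. Comput.} 47, 2018.

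\bibitem{DFK} M.~Dyer, A.~Frieze and R.~Kannan. A random polynomial-time
algorithm for approximating the volume of convex bodies. \emph{J. ACM} 38, 1991.

\bibitem{Fefferman} C.~Fefferman. The uncertainty principle. \emph{Bull. Amer.
Math. Soc.} 9, 1983.

\bibitem{GM} A.~Gelman and X.-L. Meng. Simulating normalizing constants: from
importance sampling to bridge sampling to path sampling. \emph{Statist. Sci.}
13, 1998.

\bibitem{Huber06} M.~Huber. Fast perfect sampling from linear extensions.
\emph{Discrete Math.} 306, 2006.

\bibitem{Huber15} M.~Huber. Approximation algorithms for the normalizing
constant of Gibbs distributions. \emph{Ann. Appl. Probab.} 25, 2015.

\bibitem{KK} A.~Karzanov and L.~Khachiyan. On the conductance of order Markov
chains. \emph{Order} 8, 1991.

\bibitem{Klartag} B.~Klartag. A Berry--Esseen type inequality for convex bodies
with an unconditional basis. \emph{Probab. Theory Related Fields} 145, 2009.

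\bibitem{KW} D.~J. Kleitman and K.~J. Winston. On the number of graphs without
4-cycles. \emph{Discrete Math.} 41, 1982.

\bibitem{KM} A.~V. Kolesnikov and E.~Milman. Brascamp--Lieb type inequalities
on weighted Riemannian manifolds with boundary. arXiv:1310.2526, 2013.

\bibitem{PV} G.~Paouris and P.~Valettas. Variance estimates and almost
Euclidean structure. arXiv:1703.10244, 2017.

\bibitem{Prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions.
\emph{Acta Sci. Math. (Szeged)} 34, 1973.

\bibitem{Stanley} R.~P. Stanley. Two poset polytopes. \emph{Discrete Comput.
Geom.} 1, 1986.

\bibitem{SVV} D.~\v{S}tefankovi\v{c}, S.~Vempala and E.~Vigoda. Adaptive
simulated annealing: a near-optimal connection between sampling and counting.
\emph{J. ACM} 56, 2009.

\bibitem{TK} T.~Talvitie and M.~Koivisto. Approximate counting of linear
extensions in practice. \emph{J. Artificial Intelligence Res.} 81, 2024.

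\bibitem{Wang} H.~Wang. Optimal mixing of random-to-random shuffling on linear
extensions. arXiv:2611.19829, 2026.

\end{thebibliography}

\end{document}
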